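# THE EXPONENT OF THE SAFETY PARADOX FOR KL-CONSTRAINED DUAL POLICIES IN DETERMINISTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A safer policy produces fewer constraint violations from which to estimate its feasibility function. Feasible dual policy iteration counters this safety paradox with a violation-seeking dual policy that is kept close to the original policy in KL divergence. We determine how much such a policy can help when the dynamics are deterministic and both KL divergences are at most $\delta$ in every state. The answer is an explicit exponent $\beta\in(0,1)$ that depends only on $\delta$ and the discount factor. Suppose the unknown dynamics are linear in $m$ known features, and let $n=1/(\epsilon^2\rho)$ be the Monte Carlo cost of estimating a feasibility value of at least $\rho$ to relative error $\epsilon$. For $\epsilon^{-2}+\ln n\lesssim m\le n$, we prove that the minimax number of episodes is $\Theta(m^{1-\beta}n^\beta)$, with no logarithmic gap. The lower bound covers all adaptive dual policies and all estimators. The upper bound, which does not count computation, uses a closed-form dual policy with bounded importance-weighted returns. We also construct systems in which the exact violation-maximizing dual policy needs $\Omega(1/\rho)$ episodes, and show that a per-episode KL budget changes the rate to $\Theta(m\ln(en/m))$.

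## 1 INTRODUCTION

Safe reinforcement learning (RL) judges the long-term safety of a policy by a feasibility function. One example is the constraint decay function (CDF) $F=\mathbb E[\gamma^N]$, where $N$ is the time of the first violation. This value approaches zero as the policy improves, so its relative error is the relevant measure of accuracy.

Y. Yang et al. (2026) argued that this error grows with safety, and named the effect the safety paradox. Their remedy, feasible dual policy iteration (FDPI), collects part of the data with a dual policy that seeks violations. Importance sampling (IS) corrects the data distribution, and KL constraints in both directions stabilize the IS ratios.

Their theory is an upper bound on the error of the on-policy Monte Carlo (MC) estimate. It does not say how much a dual policy gains, or whether a better dual policy or estimator could remove the paradox. These questions are not settled by a one-step calculation. A KL constraint allows a single action of probability $p$ to be amplified to probability of order $1/\ln(1/p)$, but a violation may require many moderately unlikely actions.

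In this paper, we answer these questions for deterministic dynamics, where all randomness comes from the policy. Under statewise KL constraints, the answers are governed by one number $\beta\in(0,1)$.

- Every deterministic system has a dual policy whose IS estimate has relative variance at most $F^{-\beta}-1$. Some systems attain this bound exactly (Theorem 1).
- For unknown dynamics that are linear in $m$ features, we prove matching lower and upper bounds on the number of episodes (Theorems 2 and 3). In the range stated in the abstract, the rate $m^{1-\beta}n^\beta$ is a weighted geometric mean of the cost of identifying the system and the cost of MC.
- If the KL budget applies to the law of a whole episode instead, the dependence on $n$ is logarithmic (Theorem 4).
- Exactly maximizing violations can forfeit the entire gain, even in a system of constant size (Theorem 5).

## 2 RELATED WORK

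**Estimation in safe RL.** Minimax bounds for constrained and chance-constrained problems concern policy optimization with a generative model (Vaswani et al., 2022; Lu & Yi, 2026). Li et al. (2014) give lower bounds for evaluation under a fixed behavior policy. Cheng & Weare (2024) show that temporal difference learning predicts rare events with polynomial relative variance, under assumptions that include initial states covering the state space. Here the learner must reach the informative states itself, under a KL constraint.

**Behavior policies for rare events.** The Doob transform is the classical zero-variance proposal (L'Ecuyer & Tuffin, 2008), but it need not obey a KL constraint. Hanna et al. (2017) and Corso et al. (2022) learn behavior policies that reduce variance. H. Yang et al. (2026) train KL-regularized proposals for language models, and point out that amplifying an event can leave parts of it under-sampled. Theorem 5 is a quantitative instance of that effect.

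**Biased random walks.** The closest precedent for Theorem 1 concerns the $\varepsilon$-biased walk of Azar et al. (1996), in which a controller chooses each step with probability $\varepsilon$. Haslegrave et al. (2022, Theorem 3.1) prove that the controller can raise the probability of any trajectory event from $p$ to $p^{1-\varepsilon}$. We follow their strategy of iterating a one-step power inequality. Their controller has no degree-independent KL bound, and their result concerns neither IS weights nor unknown dynamics. The one-step $1/\ln(1/p)$ law for KL constraints appears in Russo (2026, Lemma 4.6). To our knowledge, the exponent $\beta$ and the minimax rates below are new.

## 3 PROBLEM STATEMENT

We consider a deterministic system $x'=f(x,u)$ on Euclidean state and action spaces, a stochastic primal policy $\pi$, and a discount factor $\gamma\in(0,1)$. All maps are Borel. A state is violating if $h(x)>0$. Each episode starts from a fixed non-violating state $x_0$, and ends at a violation or when the learner stops it. With $N=\min\{t:h(x_t)>0\}$ and $\gamma^\infty=0$, the CDF is
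$$F(x)=\mathbb E_\pi[\gamma^N\mid x_0=x],\qquad F_0:=F(x_0).$$
It equals 1 at violating states. At all other states,
$$F(x)=\gamma\,\mathbb E_{u\sim\pi(\cdot|x)}[F(f(x,u))].\tag{1}$$

### 3.1 ESTIMATION WITH A DUAL POLICY

Fix a KL radius $\delta>0$.

**Definition 1** (Admissibility). *An action distribution $Q$ is admissible at $x$ if*
$$D_{\rm KL}(Q\|\pi(\cdot|x))\le\delta\quad\text{and}\quad D_{\rm KL}(\pi(\cdot|x)\|Q)\le\delta.\tag{2}$$
*A policy or learner is admissible if it draws every action from an admissible distribution. This distribution may depend on everything observed so far.*

**Definition 2** (Feature dimension). *A system has dimension $m$ if $f(x,u)=W\phi(x,u)$ for a feature map $\phi$ with values in $\mathbb R^m$. The learner knows $\phi,h,x_0,\pi,\gamma$, but not the matrix $W$.*

This covers linear and polynomial dynamics. With indicator features, it also covers every finite system with at most $m$ state-action pairs at non-violating states.

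**Definition 3** (Episode complexity). *$K^*(m,\epsilon,\rho)$ is the least $K$ such that, for every choice of known data of dimension $m$, some admissible learner uses at most $K$ finite episodes and returns $\hat F$ with*
$$\mathbb P(|\hat F-F_0|\le\epsilon F_0)\ge3/4\quad\text{for every }W\text{ with }F_0\ge\rho.$$

Computation is not counted. Throughout, $0<\epsilon\le1/2$ and $0<\rho<\gamma/2$, and we write
$$n=\frac1{\epsilon^2\rho},\qquad\theta=\rho\max\{\epsilon^2m,\ \epsilon\sqrt m\}.\tag{3}$$
Note that $\theta\le1$ when $m\le n$. Constants in asymptotic notation depend only on $\delta$ and $\gamma$.

## 4 EXPONENT OF THE SAFETY PARADOX

Let $\mathrm{kl}$ denote the KL divergence between Bernoulli laws. An action of primal probability $p\in(0,1)$ can be amplified at most to
$$q(p)=\max\{q\in[p,1):\ \mathrm{kl}(q\|p)\le\delta,\ \mathrm{kl}(p\|q)\le\delta\}.$$
If a violation requires this action, the step contributes a factor $\gamma p$ to the CDF, and at most $q(p)$ to the probability of observing the violation. The exponent compares these factors at the least favorable $p$.

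**Definition 4** (Paradox exponent).
$$\beta=\sup_{0<p<1}\frac{\ln q(p)}{\ln(\gamma p)}.\tag{4}$$

**Lemma 1.** *We have $q(p)\le(\delta+\ln2)/\ln(1/p)$, and $q(p)\ln(1/p)\to\delta$ as $p\to0$. The supremum in (4) is attained at some $p_*\in(0,1)$, and*
$$\frac1{e(\delta+\ln2)+\ln(1/\gamma)}\le\beta\le\max\Big\{\frac1{1+e\delta},\ e^{-\delta}\Big\}.$$
*Moreover, $\beta\to1$ as $\delta\to0$.*

The proof is in Appendix A.1. The values $\delta=5$ and $\gamma=0.97$ used by FDPI give $0.064<\beta<0.069$.

### 4.1 SHARP VARIANCE BOUND FOR A DUAL POLICY

Definition 4 involves only two actions. The next lemma shows that larger action spaces are no worse.

**Lemma 2.** *Let $r=1/(1-\beta)$. Let $P$ be a probability measure, and let $v\ge0$ satisfy $\mathbb E_P[v^r]\le\gamma^{r-1}$. There is a unique $\kappa\in(0,1]$ such that $w=\max\{\kappa,v\}$ has mean 1. For this $w$,*
$$\mathbb E_P[w\ln w]\le\delta\quad\text{and}\quad\mathbb E_P[-\ln w]\le\delta.$$

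*Proof Sketch.* Compare $w$ with a two-valued density that has the same floor $\kappa$. That density is admissible by (4). Majorize each KL integrand by a function that touches it at both values and whose expectation is controlled by the moment constraint. Appendix A.2 gives the details. □

We now define the **tempered dual policy** $\pi_{\rm d}(du|x)=w(x,u)\pi(du|x)$. At non-violating states with $F(x)>0$, let
$$w(x,u)=\max\Big\{\kappa(x),\ \gamma\Big(\frac{F(f(x,u))}{F(x)}\Big)^{1-\beta}\Big\},\tag{5}$$
where $\kappa(x)$ normalizes the distribution. Elsewhere let $w=1$. The IS estimate from one episode is $Z=\gamma^N\prod_{t<N}w(x_t,u_t)^{-1}$ if $N<\infty$, and $Z=0$ otherwise.

**Theorem 1.** *(a) In every deterministic system with $F_0>0$, the tempered dual policy is admissible, $\mathbb E Z=F_0$, and $Z\le F_0^{1-\beta}$ almost surely. Consequently,*
$$\mathbb P_{\pi_{\rm d}}(N<\infty)\ge F_0^\beta,\qquad\frac{\mathrm{Var}(Z)}{F_0^2}\le F_0^{-\beta}-1.\tag{6}$$
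*(b) For every $L\ge1$, there is a system with $F_0=(\gamma p_*)^L$ in which every admissible policy violates with probability at most $F_0^\beta$, and its IS estimate has relative variance at least $F_0^{-\beta}-1$.*

*Proof Sketch.* Lemma 2 gives admissibility, and the second argument of the maximum in (5) telescopes along a trajectory. Part (b) uses a combination lock in which each correct action has probability $p_*$. Appendix A.3 gives the details. □

### 4.2 LOWER BOUND FOR ALL LEARNERS

Theorem 1(b) concerns IS only. The same exponent also limits temporal difference, model-based and all other estimators.

**Theorem 2.** *There are $c,C>0$, depending only on $\delta$ and $\gamma$, such that for $C\ln n\le m\le n$,*
$$K^*(m,\epsilon,\rho)\ge c\,m\,\theta^{-\beta}.$$
*The bound already holds for finite systems.*

*Proof Sketch.* Place $\Theta(m)$ actions with unknown outcomes behind a lock of discounted mass $O(\theta)$. An accurate estimate requires trying a constant fraction of them, and each episode passes the lock with probability $O(\theta^\beta)$. Appendix A.4 gives the details. □

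**Remark.** Take $\epsilon=1/2$, small $\rho$, and $m=\lceil C\ln n\rceil$. Then systems with only $O(\ln(1/\rho))$ state-action pairs require $\Omega(\rho^{-\beta})$ episodes. No finite statewise KL radius removes the polynomial dependence on $1/\rho$.

## 5 TEMPERED DUAL ESTIMATION

The policy (5) depends on the function that we want to estimate. We avoid this circularity by steering toward unknown transitions, whose discounted probability the learner can compute. The division into known and unknown transitions follows Kearns & Singh (2002) and Li et al. (2008).

### 5.1 STEERING TOWARD UNKNOWN TRANSITIONS

Let $\mathcal K$ be the span of the features observed so far. Call $(x,u)$ known if $\phi(x,u)\in\mathcal K$. Its successor is then determined by linearity. Set $H=\lceil\ln(2/(\epsilon\rho))/\ln(1/\gamma)\rceil$.

Define an auxiliary deterministic system on pairs $(x,t)$, with the same primal policy. A known action leads to $(f(x,u),t+1)$. An unknown action leads to a new state, which is the only violating state of this system. States with $h(x)>0$ or $t=H$ are replaced by a safe absorbing sink.

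Let $T$ be the auxiliary violation time, and define
$$V=\mathbb E_\pi[\gamma^T],\qquad A=\mathbb E_\pi\big[\gamma^N\mathbb I[N\le H,\ T=\infty]\big].$$
The data determine $V$, $A$, and the tempered dual policy of the auxiliary system. Write $w_t$ for that policy's density at step $t$.

### 5.2 OVERALL ALGORITHM

> **Algorithm 1: Tempered dual estimation**
>
> 1. Start with $\mathcal K=\{0\}$. While $V>\theta$, run the auxiliary tempered dual policy until time $\min\{T,N,H\}$ and update $\mathcal K$. Give up if more than $8m\theta^{-\beta}$ episodes would be needed.
> 2. Freeze $\mathcal K$. Run $\lceil32m\theta^{-\beta}\rceil$ episodes until time $\min\{N,H\}$, using the auxiliary tempered dual policy before time $T$ and $\pi$ afterwards.
> 3. Return $A$ plus the average over these episodes of $Y$, where $Y=\gamma^N\prod_{t<T}w_t^{-1}$ if $T<\infty$ and $N\le H$, and $Y=0$ otherwise.

**Theorem 3.** *For $1\le m\le n$, Algorithm 1 is admissible and gives*
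$$K^*(m,\epsilon,\rho)\le41\,m\,\theta^{-\beta}.$$

*Proof Sketch.* By Theorem 1, each episode of Step 1 enlarges $\mathcal K$ with probability at least $\theta^\beta$, and in Step 2 we have $Y\le\theta^{1-\beta}$. The threshold (3) balances the two costs. Appendix A.5 gives the details. □

For $C\ln n\le m\le n$, Theorems 2 and 3 together give
$$K^*(m,\epsilon,\rho)=\begin{cases}\Theta\big(m^{1-\beta}(\epsilon^2\rho)^{-\beta}\big),&m\ge\epsilon^{-2},\\[2pt]\Theta\big(m^{1-\beta/2}(\epsilon\rho)^{-\beta}\big),&m\le\epsilon^{-2}.\end{cases}$$
Since $K^*$ is nondecreasing in $m$ and truncated MC uses $O(n)$ episodes, we also get $K^*=\Theta(n)$ when $m\ge n$ and $n$ is large.

### 5.3 CONSTRAINING EPISODES INSTEAD OF STATES

Suppose that before each episode the learner chooses a history-dependent policy and a stopping rule. Let $Q$ and $P$ be the laws of the stopped episode under this policy and under $\pi$. Define $K^*_{\rm ep}$ as in Definition 3, with (2) replaced by $D_{\rm KL}(Q\|P)\le\delta$ and $D_{\rm KL}(P\|Q)\le\delta$.

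**Theorem 4.** *For $C\ln n\le m\le n$, we have $K^*_{\rm ep}(m,\epsilon,\rho)=\Theta(m\ln(e/\theta))$.*

*Proof Sketch.* In Algorithm 1, replace (5) by a defensive mixture (Hesterberg, 1995) of $\pi$ and its Doob transform. In the lower bound, replace the lock by one rare action. Appendix A.6 gives the details. □

An expected budget of $\delta$ for the whole episode can therefore be far more useful than a budget of $\delta$ at every step. It permits large deviations at states that are seldom visited.

## 6 CASE STUDY: MAXIMIZING VIOLATIONS

FDPI trains its dual policy to maximize the dual policy's own CDF. We ask whether the exact solution of this problem attains the exponent $\beta$. Let $\pi_{\max}$ be an admissible stationary policy that maximizes its CDF at every state.

**Theorem 5.** *Fix $\delta$ and $\gamma$. For all sufficiently small $\rho$, there are two finite deterministic systems with $F_0\ge\rho$, the same known data, and size depending only on $\gamma$, with the following properties.*

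1. *They have the same unique $\pi_{\max}$, which violates with probability $(1+o(1))\delta/\ln(1/\rho)$.*
2. *A learner that runs each episode with either $\pi$ or $\pi_{\max}$ needs at least $\gamma^3/(14\rho)$ episodes to attain relative error $1/2$ with probability $3/4$ in both systems.*
3. *Another admissible policy determines $F_0$ exactly, with probability at least $3/4$, in $O(\ln^2(1/\rho))$ episodes.*

*Proof Sketch.* A decoy hazard lies one step nearer than the hazard that distinguishes the systems. The KL constraint amplifies both to nearly the same probability, so discounting makes $\pi_{\max}$ choose the decoy. Appendix A.7 gives the details. □

Here the dual policy supplies many violating samples, yet the estimation cost has the same order as on-policy MC.

## 7 CONCLUSION

For deterministic dynamics of moderate feature dimension, the best dual policy under statewise KL constraints reduces the worst-case dependence on the feasibility value from $1/\rho$ to $\rho^{-\beta}$. No estimator can reduce it further. A tempered dual policy attains this exponent, while exact violation maximization need not. Whether the rate can be attained efficiently with neural function approximation remains open.

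## A PROOFS

### A.1 PROOF OF LEMMA 1

The function $\max\{\mathrm{kl}(q\|p),\mathrm{kl}(p\|q)\}$ is jointly continuous, and it increases strictly from $0$ to $\infty$ on $q\in[p,1)$. Hence $q(p)$ is continuous, $p<q(p)<1$, and every $q\in[p,q(p)]$ meets both constraints.

Binary entropy is at most $\ln2$, so $\mathrm{kl}(q\|p)\ge q\ln(1/p)-\ln2$. This gives the bound on $q(p)$. For fixed $a>0$ and $q=a/\ln(1/p)$, we have $\mathrm{kl}(q\|p)\to a$ and $\mathrm{kl}(p\|q)\to0$ as $p\to0$. Thus $q(p)\ln(1/p)\to\delta$.

It follows that the ratio in (4) tends to 0 as $p\to0$. It also tends to 0 as $p\to1$, because $\gamma<1$. Being positive and continuous, it attains its supremum. At $p=\exp(-e(\delta+\ln2))$ we have $q(p)\le1/e$, which gives the lower bound on $\beta$.

Let $b=\max\{1/(1+e\delta),e^{-\delta}\}$. Dropping nonpositive terms and using $1-p^b\ge b(1-p)$, we obtain
$$\mathrm{kl}(p^b\|p)\le\frac{1-b}b\,p^b\ln\frac1{p^b}\le\frac{1-b}{eb}\le\delta,\qquad\mathrm{kl}(p\|p^b)\le(1-p)\ln\frac{1-p}{1-p^b}\le\ln\frac1b\le\delta.$$
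So $q(p)\ge p^b\ge(\gamma p)^b$, and $\beta\le b$.

Finally, $q(p)\to p$ as $\delta\to0$ for each fixed $p$. Hence $\liminf_{\delta\to0}\beta\ge\sup_p\ln p/\ln(\gamma p)=1$. □

### A.2 PROOF OF LEMMA 2

We use the majorant method for moment problems (Karlin & Studden, 1966). Note that $r-1=r\beta$.

**Step 1: The floor.** Jensen's inequality gives $\mathbb Ev\le\gamma^\beta<1$. The map $\kappa\mapsto\mathbb E\max\{\kappa,v\}$ is continuous, convex and nondecreasing. It is below 1 at $\kappa=0$ and at least 1 at $\kappa=1$, so it equals 1 at a unique $\kappa\in(0,1]$.

If $\kappa=1$, then $w=1$ almost surely and we are done. Otherwise, let $B=\{v>\kappa\}$ and $s=P(B)$. We have $s>0$ because $\kappa<1$, and $s<1$ because $\mathbb Ev<1$.

**Step 2: A two-valued comparison.** Let $\psi(t)=\kappa(1-t)+(\gamma t)^\beta$. By Hölder's inequality,
$$1=\kappa(1-s)+\mathbb E[v\mathbb I_B]\le\kappa(1-s)+\mathbb E[v^r\mathbb I_B]^{1/r}s^\beta\le\psi(s).\tag{7}$$
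Since $\psi(0)<1$, the equation $\psi=1$ has a smallest root $p\in(0,s]$. Put $a=(\gamma p)^\beta/p$. As $p$ is the smallest root, $\psi'(p)=\beta a-\kappa\ge0$.

Let $\bar w$ equal $a$ with probability $p$, and $\kappa$ otherwise. Then $\mathbb E\bar w=1$, so $a>1$, and
$$\mathbb E\big[\bar w^r\mathbb I[\bar w>\kappa]\big]=pa^r=\gamma^{r-1}\ge\mathbb E\big[w^r\mathbb I[w>\kappa]\big].\tag{8}$$
By (4), $p<pa=(\gamma p)^\beta\le q(p)$. Let $g(t)$ be either $t\ln t$ or $-\ln t$. Then $\mathbb Eg(\bar w)$ equals $\mathrm{kl}(pa\|p)$ or $\mathrm{kl}(p\|pa)$, and is at most $\delta$. It remains to prove $\mathbb Eg(w)\le\mathbb Eg(\bar w)$.

If $\beta a=\kappa$, then $p$ is the unique maximizer of the strictly concave function $\psi$. Thus $s=p$ and (7) holds with equality. This forces $v=a$ almost surely on $B$, so $w$ and $\bar w$ have the same law. From now on, assume $\beta a>\kappa$.

**Step 3: A majorant.** By strict convexity of $g$,
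$$\Lambda:=\frac{g(\kappa)-g(a)-g'(a)(\kappa-a)}{ra^{r-1}(\beta a-\kappa)}>0.$$
Let $\ell$ be the tangent line of $g(t)-\Lambda t^r$ at $a$. Then
$$\ell(\kappa)=g(a)+g'(a)(\kappa-a)+\Lambda ra^{r-1}(\beta a-\kappa)=g(\kappa).$$
So $G(t)=\ell(t)+\Lambda t^r-g(t)$ satisfies $G(a)=G'(a)=0$ and $G(\kappa)=\Lambda\kappa^r>0$.

We have $G''(t)=\Lambda r(r-1)t^{r-2}-t^{-i}$, with $i=1$ or $i=2$. Since $r-2+i>0$, there is $t_0>0$ such that $G$ is concave on $(0,t_0]$ and convex on $[t_0,\infty)$.

If $a\le t_0$, concavity would give $G(\kappa)\le0$, a contradiction. Hence $a>t_0$, and convexity gives $G\ge0$ on $[t_0,\infty)$. If $\kappa<t_0$, then $G$ is concave on $[\kappa,t_0]$ and nonnegative at both ends, so it is nonnegative there too. Therefore
$$g(t)\le\ell(t)+\Lambda t^r\mathbb I[t>\kappa]\quad\text{for all }t\ge\kappa,$$
with equality at $t=\kappa$ and $t=a$. Taking expectations and using (8),
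$$\mathbb Eg(w)\le\ell(1)+\Lambda\gamma^{r-1}=\mathbb Eg(\bar w)\le\delta.\qquad\square$$

### A.3 PROOF OF THEOREM 1

(a) Fix a non-violating $x$ with $F(x)>0$, and let $v=\gamma(F(f(x,u))/F(x))^{1-\beta}$. Equation (1) gives $\mathbb E_\pi v^r=\gamma^{r-1}$. By Lemma 2, the policy (5) is admissible and $w>0$. Changing measure on each event $\{N=t\}$ and summing over $t$ gives $\mathbb EZ=F_0$.

On $\{N<\infty\}$, almost surely $F(x_t)>0$ for all $t\le N$. Since $F(x_N)=1$,
$$\prod_{t<N}w(x_t,u_t)\ge\gamma^N\prod_{t<N}\Big(\frac{F(x_{t+1})}{F(x_t)}\Big)^{1-\beta}=\gamma^NF_0^{\beta-1}.$$
Thus $Z\le F_0^{1-\beta}$. It follows that $F_0\le F_0^{1-\beta}\,\mathbb P_{\pi_{\rm d}}(N<\infty)$ and $\mathbb EZ^2\le F_0^{2-\beta}$, which is (6).

(b) A *lock of length $L$* is a sequence of $L$ states with two actions each. One action has primal probability $p_*$ and advances. The other leads to a safe absorbing sink. Start at the first state, and let the last advance cause a violation. Then $F_0=(\gamma p_*)^L$.

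Given any history, an admissible policy advances with probability at most $q(p_*)=(\gamma p_*)^\beta$. It therefore violates with probability at most $F_0^\beta$. By (2) it has the same support as $\pi$, so its IS estimate $Z$ is unbiased. Since $Z$ vanishes without a violation, the Cauchy–Schwarz inequality gives $F_0^2\le F_0^\beta\,\mathbb EZ^2$. □

### A.4 PROOF OF THEOREM 2

**Step 1: Parameters.** Set
$$\epsilon_0=1/2304,\qquad C_0=3\epsilon_0^{-2},\qquad c_1=\big(\gamma^2/(2C_0)\big)^2,\qquad k=\lfloor c_1m\rfloor.$$
For large $C$ we have $k\ge512$. Define $\eta$ in two cases.

- If $\epsilon\le\epsilon_0$, let $j=\min\{k/2,(144\epsilon)^{-2}\}\ge256$ and $\eta=144\epsilon\rho/\sqrt j$.
- If $\epsilon>\epsilon_0$, let $\eta=3\rho$.

Put $\lambda=k\eta$. In the first case, $\lambda=\rho\max\{144\epsilon\sqrt{2k},144^2\epsilon^2k\}$. In both cases,
$$1/n\le\lambda\le C_0\,\rho\max\{\epsilon\sqrt k,\epsilon^2k\}\le\gamma^2\theta/2.$$
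Since $\theta\le1$, we can write $\lambda=\gamma^2s(\gamma p_*)^L$ with an integer $L\ge0$ and $s\in(\gamma p_*/2,1/2]$. Then
$$1/n\le(\gamma p_*)^L\le\theta/(\gamma p_*).\tag{9}$$

**Step 2: The systems.** The initial state has three actions. One has probability $\rho/\gamma$ and violates. One has probability $s$ and enters a lock of length $L$. The third leads to the sink.

Passing the lock leads to a *hub* with $k$ equally likely actions. For an unknown $b\in\{0,1\}^k$, hub action $i$ violates if $b_i=1$, and leads to the sink otherwise. With $S=\sum_ib_i$,
$$F_0=\rho+\eta S\ge\rho.$$
There are $k+2L+4$ state-action pairs. By (9), $L=O(\ln n)$, so this number is at most $m$ for large $C$.

By (9) and the argument for Theorem 1(b), each episode reaches the hub with conditional probability at most $R=(\theta/(\gamma p_*))^\beta$. Suppose a learner uses $K\le k/(16R)$ episodes. Then, for every $b$, it tries at most $k/16$ hub actions in expectation. We show that it fails for some $b$.

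**Step 3: The case $\epsilon>\epsilon_0$.** Under $b=0$, some action $i$ is tried with probability at most $1/16$. The transcripts under $b=0$ and $b=e_i$ can be coupled until that action is tried. Their total variation distance is therefore at most $1/16$.

The two values of $F_0$ are $\rho$ and $4\rho$, so no output is accurate for both. The two success probabilities sum to at most $17/16<3/2$.

**Step 4: The case $\epsilon\le\epsilon_0$.** Draw the bits independently with mean $\mu=j/k\le1/2$. Then $\mathbb E[\eta S]=144\epsilon\rho\sqrt j\le\rho$. By Markov's inequality, $F_0>9\rho$ has probability at most $1/8$. The event that more than $k/2$ hub actions are tried also has probability at most $1/8$.

Condition on a transcript, including the learner's randomness, in which at most $k/2$ hub actions are tried. Its likelihood does not depend on the untried bits, so these remain independent with mean $\mu$. Thus $S$ is a known integer plus a binomial variable of variance $\sigma^2\ge j/4$.

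At frequency $t\in[-1/2,1/2]$, the Fourier series of a binomial law has modulus at most $e^{-8\sigma^2t^2}$. By Fourier inversion, each atom has mass at most
$$\int_{\mathbb R}e^{-8\sigma^2t^2}dt\le1/\sigma\le2/\sqrt j.$$
If the learner succeeds and $F_0\le9\rho$, then $|\hat F-\rho-\eta S|\le9\epsilon\rho$. This confines $S$ to an interval of length $18\epsilon\rho/\eta=\sqrt j/8$ that is fixed by the transcript. The conditional probability of that interval is at most
$$\Big(\frac{\sqrt j}8+1\Big)\frac2{\sqrt j}\le\frac38.$$
The average success probability is therefore at most $1/8+1/8+3/8<3/4$.

In both cases, $K^*>k/(16R)\ge c\,m\theta^{-\beta}$. □

### A.5 PROOF OF THEOREM 3

Admissibility follows from Theorem 1(a), applied to the auxiliary system.

While $V>\theta$, equation (6) shows that an episode has $T<\infty$ with conditional probability at least $\theta^\beta$. Each such episode increases $\dim\mathcal K$. After $m$ increases, all pairs are known and $V=0$. Without its cap, Step 1 therefore takes at most $m\theta^{-\beta}$ episodes in expectation. It gives up with probability at most $1/8$.

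Condition on its completion, so that $V\le\theta$. On $\{T<\infty\}$ we have $N\ge T$. Theorem 1(a) and a change of measure give
$$0\le Y\le\theta^{1-\beta},\qquad\mathbb EY=\mathbb E_\pi\big[\gamma^N\mathbb I[N\le H,\ T<\infty]\big]\le\min\{\theta,F_0\}.$$
These statements are trivial if $V=0$, since then $Y=0$ almost surely. The bias satisfies
$$0\le F_0-A-\mathbb EY\le\gamma^H\le\epsilon F_0/2.$$

We claim that $\theta\min\{\theta,F_0\}\le m\epsilon^2F_0^2$. If $\theta=\rho\epsilon^2m$, bound the minimum by $F_0$. If $\theta=\rho\epsilon\sqrt m$, bound it by $\theta$. In both cases the claim follows from $\rho\le F_0$. Hence
$$\mathrm{Var}(Y)\le\theta^{1-\beta}\,\mathbb EY\le m\theta^{-\beta}\epsilon^2F_0^2.$$
By Chebyshev's inequality, the average of $\lceil32m\theta^{-\beta}\rceil$ copies of $Y$ deviates from its mean by more than $\epsilon F_0/2$ with probability at most $1/8$.

The total failure probability is at most $1/4$. The number of episodes is at most $40m\theta^{-\beta}+1\le41m\theta^{-\beta}$. □

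### A.6 PROOF OF THEOREM 4

**Upper bound.** Let $P$ be the primal trajectory law in the auxiliary system. If $V=0$, use $\pi$. Otherwise define
$$\frac{d\tilde P}{dP}=\frac{\gamma^T}V,\qquad Q=(1-\alpha)P+\alpha\tilde P,\qquad\alpha=\alpha(V)=\frac{\min\{\delta,1\}}{2\ln(e/V)}.$$
Because the dynamics are deterministic, the conditional action distributions of $Q$ form a history-dependent policy that generates $Q$. Continuing with $\pi$ after time $T$ leaves the density $dQ/dP$ unchanged.

Convexity gives $D_{\rm KL}(Q\|P)\le\alpha\ln(1/V)\le\delta$. Since $dQ/dP\ge1-\alpha$ and $\alpha\le1/2$, we also have $D_{\rm KL}(P\|Q)\le-\ln(1-\alpha)\le2\alpha\le\delta$. Moreover,
$$Q(T<\infty)\ge\alpha(V),\qquad\gamma^T\frac{dP}{dQ}\le\frac V{\alpha(V)}.$$
Both $\alpha(V)$ and $V/\alpha(V)$ are increasing on $(0,1]$. Run Algorithm 1 with this policy, with weight $dP/dQ$, and with $\alpha(\theta)$ in place of $\theta^\beta$. The proof in Appendix A.5 then gives $K^*_{\rm ep}\le41m/\alpha(\theta)$.

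**Lower bound.** Use the systems of Appendix A.4 with $L=0$ and $s=\lambda/\gamma^2\le\theta/2$. By data processing and Lemma 1, an episode reaches the hub with conditional probability at most $R=(\delta+\ln2)/\ln(2/\theta)$. Steps 3 and 4 use only the expected number of hub visits. They give $K^*_{\rm ep}>k/(16R)=\Omega(m\ln(e/\theta))$. □

### A.7 PROOF OF THEOREM 5

Fix an integer $D$ with $\gamma^D\le1/7$, and let
$$p=\frac\delta{\ln(1/\rho)},\qquad\xi=\frac\rho{\gamma^2(1-p)},\qquad\zeta=\frac{7\rho}{\gamma^3p}.$$
At $x_0$, action *left* has probability $p$ and leads to a state $y$ through one intermediate state. Action *right* leads directly to a state $z$.

At $z$, a rare action of probability $\xi$ violates. At $y$, a rare action of probability $\zeta$ violates in system I. In system II, that action enters a chain of single-action states, which delays the violation by $D$ steps. The chain is present in both systems. The other action at $y$ and at $z$ leads to the sink.

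In system I, $F_0=8\rho$. In system II, $F_0=\rho+7\gamma^D\rho\in[\rho,2\rho]$.

**Property 1.** By backward induction, $\pi_{\max}$ plays the rare actions with probabilities $q(\xi)$ and $q(\zeta)$ in both systems. Since $\ln(1/\xi)\sim\ln(1/\zeta)\sim\ln(1/\rho)$, Lemma 1 gives $q(\xi)\sim q(\zeta)\sim p$.

The dual value of *left* is at most $\gamma^3q(\zeta)$, and that of *right* is $\gamma^2q(\xi)$. For small $\rho$, *right* is strictly better in both systems. So $\pi_{\max}$ gives *left* its smallest admissible probability. That probability is at most $\rho$, because for small $\rho$ we have $\rho<p$ and
$$\mathrm{kl}(p\|\rho)\le p\ln(1/\rho)=\delta,\qquad\mathrm{kl}(\rho\|p)\le-\ln(1-p)\le\delta.$$
The violation probability is therefore $q(\xi)+O(\rho)\sim p$.

**Property 2.** The two systems can be coupled until the rare action at $y$ is played. In one episode, this happens with probability $7\rho/\gamma^3$ under $\pi$, and at most $\rho$ under $\pi_{\max}$. After $K$ episodes, the transcripts have total variation distance at most $7K\rho/\gamma^3$.

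No output has relative error at most $1/2$ in both systems. Success probability $3/4$ in both therefore requires this distance to be at least $1/2$, that is, $K\ge\gamma^3/(14\rho)$.

**Property 3.** Follow $\pi$ at $x_0$ and $\pi_{\max}$ elsewhere. Each reachable state-action pair is then played with probability $\Omega(p^2)$ per episode, and there are $O(1)$ such pairs. With probability at least $3/4$, all of them are observed within $O(p^{-2})$ episodes. This determines $F_0$. □

## B DISCUSSION

**Stochastic dynamics.** The upper bounds cannot extend to all stochastic systems. If the violation is a rare random transition that no action influences, the task is to estimate a Bernoulli mean, and no dual policy helps.

**Gaussian policies.** The lower bounds in Theorems 1, 2 and 4 also hold with $\pi(\cdot|x)=\mathcal N(0,1)$ at every state. Replace each action by an interval of the same Gaussian mass and apply data processing. Our upper bounds allow non-Gaussian dual policies.

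**Finite violation times.** Y. Yang et al. (2026) assume that $N$ has finite mean and variance, whereas our sinks allow $N=\infty$. To meet their assumption, give the sink a violating action of probability $\nu$. This adds one state-action pair and increases $F_0$ by at most $\nu/(1-\gamma)$. The conclusions of Steps 3 and 4 in Appendix A.4 have slack, so Theorem 2 persists for sufficiently small $\nu$.

**Relation to the implemented algorithm.** FDPI writes its KL constraint at a given state, but enforces it through two scalar Lagrange multipliers. We have analyzed the exact statewise constraint and an exact per-episode constraint. Neither is identical to a constraint averaged over a replay buffer. Likewise, Theorem 5 concerns the exact maximizer of the dual objective, and says nothing about exploration by intermediate training iterates.
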